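# A SHORT PROOF OF SATO'S CHARACTERIZATION OF REFUTABLE INFERABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sato characterized refutable inferability from complete data in terms of three kinds of finite tell-tales. The theorem concerns indexed families of recursive languages that have M-finite thickness and for which consistency with finite data is decidable. We give a self-contained proof by one cycle of four implications, two of which are immediate. The combinatorial part is a single choice of finitely many strings.

The equivalence holds unchanged when the targets outside the hypothesis space are nonempty. If the empty language is also such a target, one must add that some finite set meets every language of the class. We show that this condition is necessary for refutable inferability in that case, and that the equivalence can fail without it.

## 1. Introduction

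In identification in the limit, due to Gold [2], a machine reads examples of an unknown language and must eventually settle on a correct hypothesis. Mukouchi and Arikawa [7] required in addition that the machine reject its whole hypothesis space when the target lies outside it. They showed that this is possible from complete data exactly when consistency with finite data is decidable and every outside target is separated from the class by finitely many positive and negative examples. Jain et al. [3] studied related criteria for recursive functions.

Sato [8, Theorem 3.13] found that, under M-finite thickness, the separation condition can be replaced by one involving positive examples alone, namely the existence of a finite tell-tale in the sense of Angluin [1]. The proof has three stages. A finite tell-tale is first turned into a pair of finite tell-tales; for this the reader is referred to an analogous proof by Sato and Moriyama [9]. The pair is then enlarged to a definite pair. Finally the theorem of [7] is applied.

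We show that the first stage can be removed. Sato's device for the second stage, choosing one string from each minimal language, can be applied directly to the finite tell-tale, and it then produces both kinds of pairs at once. The theorem of [9] thus becomes a by-product. The remaining ingredients are Gold's enumeration method and the two machine arguments underlying the theorem of [7]. They are not new, but we prove what we need of them, so that no earlier result is assumed.

In §2, we prove the set theoretic statement. In §3, we prove the characterization, derive Sato's sufficient condition from it, and settle the case of the empty language.

## 2. Classes of Languages

Languages are subsets of $\Sigma^*$, where $\Sigma$ is a finite alphabet, and $\mathcal L$ denotes a class of languages. A language $L$ is *consistent* with a pair $I=(T,F)$ of finite sets of strings if $T\subseteq L$ and $F\cap L=\emptyset$. We then also call $I$ a *sample* of $L$. The set of members of $\mathcal L$ consistent with $I$ is written $CON(I,\mathcal L)$.

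### 2.1. Three Kinds of Tell-tales

The first notion below comes from Angluin [1], the second from Kapur [4] and from Sato and Umayahara [10], and the third from Mukouchi [6]. As in [8], the language $L$ need not belong to $\mathcal L$.

DEFINITION 2.1. Within a class $\mathcal L$:

1. A *finite tell-tale* (*ftt*) of $L$ is a finite set $T\subseteq L$ such that $K\in\mathcal L$ and $T\subseteq K\subseteq L$ imply $K=L$.
2. A *pair of finite tell-tales* (*pftt*) of $L$ is a sample $I$ of $L$ such that every member of $CON(I,\mathcal L)$ contains $L$.
3. A *pair of definite finite tell-tales* (*pdftt*) of $L$ is a sample $I$ of $L$ such that every member of $CON(I,\mathcal L)$ equals $L$. For $L\notin\mathcal L$, this means $CON(I,\mathcal L)=\emptyset$.

Every pdftt is a pftt. If $(T,F)$ is a pftt of $L$, then $T$ is an ftt of $L$, because every $K$ with $T\subseteq K\subseteq L$ is consistent with $(T,F)$.

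### 2.2. Tell-tales under M-finite Thickness

Let $MIN(T,\mathcal L)$ be the set of inclusion-minimal members of $\{K\in\mathcal L\mid T\subseteq K\}$.

DEFINITION 2.2 (SATO AND MORIYAMA [9]). The class $\mathcal L$ has *M-finite thickness* if, for each nonempty finite set $T$, the set $MIN(T,\mathcal L)$ is finite and every member of $\mathcal L$ containing $T$ contains a member of $MIN(T,\mathcal L)$.

We use this property only in the following lemma.

LEMMA 2.3. *Let $\mathcal L$ have M-finite thickness, and let $L$ be a nonempty language with an ftt. Then $L$ has a pftt. If $L\notin\mathcal L$, then $L$ has a pdftt.*

PROOF. Let $T$ be an ftt of $L$. Adding a string of $L$ if necessary, we may assume $T\ne\emptyset$. From each member of $MIN(T,\mathcal L)$ not contained in $L$, choose one string outside $L$. These strings form a finite set $F$, and $I=(T,F)$ is a sample of $L$.

Let $K\in CON(I,\mathcal L)$, and take $K_0\in MIN(T,\mathcal L)$ with $K_0\subseteq K$. Since $K_0$ misses $F$, we have $T\subseteq K_0\subseteq L$, and so $K_0=L$. Therefore
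$$L\subseteq K\qquad\text{and}\qquad L\in\mathcal L.$$
By the first conclusion, $I$ is a pftt. By the second, no such $K$ exists when $L\notin\mathcal L$. □

The empty language always has the pftt $(\emptyset,\emptyset)$. Hence, under M-finite thickness, any language has an ftt if and only if it has a pftt. For members of $\mathcal L$, this is the theorem of [9] quoted in [8, Theorem 2.15].

## 3. Refuting Machines and Inferability

We write $\mathcal L\in\mathcal{IFR}$ if $\mathcal L$ is given as a sequence $L_1,L_2,\dots$ for which the relation $w\in L_i$ is decidable in $(w,i)$. We write $\mathcal L\in\mathcal{ECN}$ if it is decidable, given $I$, whether $CON(I,\mathcal L)$ is empty.

A *complete presentation* of $L$ is an infinite list of all strings, with repetitions allowed, each labelled according to whether it belongs to $L$. Its first $n$ entries form a sample $I_n=(T_n,F_n)$ of $L$.

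Every nonempty language and every member of $\mathcal L$ is a *target*. When $\emptyset\notin\mathcal L$, one may or may not count $\emptyset$ as a target. Read literally, [8, Definition 3.3] counts it. We treat both conventions together.

DEFINITION 3.1 (MUKOUCHI AND ARIKAWA [7]). The class $\mathcal L=L_1,L_2,\dots$ is *refutably inferable from complete data* if some algorithm behaves as follows on every complete presentation of every target $L$. If $L\in\mathcal L$, it never refutes the class, and its outputs converge to an index of $L$. If $L\notin\mathcal L$, it refutes the class and halts.

### 3.1. The Characterization Theorem

Consider the following condition.

**(E)** *If $\emptyset$ is a target outside $\mathcal L$, then some finite set meets every member of $\mathcal L$.*

It is vacuous when $\emptyset\in\mathcal L$ or when $\emptyset$ is not a target. In the remaining case it cannot be dropped, as §3.2 shows.

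THEOREM 3.2 (SATO [8, Theorem 3.13]). *Let $\mathcal L\in\mathcal{IFR}\cap\mathcal{ECN}$ have M-finite thickness and satisfy* (E). *Then the following are equivalent:*

(i) *$\mathcal L$ is refutably inferable from complete data.*

(ii) *Each target outside $\mathcal L$ has an ftt within $\mathcal L$.*

(iii) *Each target outside $\mathcal L$ has a pftt within $\mathcal L$.*

(iv) *Each target outside $\mathcal L$ has a pdftt within $\mathcal L$.*

PROOF. ((i) ⟹ (iv)) On a complete presentation of a target $L\notin\mathcal L$, the machine refutes after reading some number $n$ of entries. If there were a language $K\in CON(I_n,\mathcal L)$, these entries would also begin a complete presentation of $K$, on which the machine would wrongly refute. Hence $I_n$ is a pdftt of $L$.

((iv) ⟹ (iii) ⟹ (ii)) This was noted after Definition 2.1.

((ii) ⟹ (i)) After reading $n$ entries, let the machine act as follows:

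> If $CON(I_n,\mathcal L)=\emptyset$, refute and halt. Otherwise output the least $i$ such that $L_i$ is consistent with $I_n$.

This is effective because $\mathcal L\in\mathcal{IFR}\cap\mathcal{ECN}$.

Suppose that the target $L$ belongs to $\mathcal L$, with least index $j$. Then $L_j$ is consistent with every $I_n$, while each $L_i$ with $i<j$ disagrees with some entry. So the machine never refutes, and its outputs converge to $j$.

Suppose that $L\notin\mathcal L$. Then $L$ has a sample $(T,F)$ with which no member of $\mathcal L$ is consistent. This follows from (ii) and Lemma 2.3 if $L\neq\emptyset$, and from (E), with $T=\emptyset$, if $L=\emptyset$. For large $n$ we have $T\subseteq T_n$ and $F\subseteq F_n$, so the machine refutes. □

A class has *finite elasticity* [11], [5] if there are no infinite sequences of strings $w_0,w_1,\dots$ and of members $K_1,K_2,\dots$ of the class such that $w_0,\dots,w_{n-1}\in K_n$ and $w_n\notin K_n$ for all $n\ge1$. The standard argument that such classes admit tell-tales gives Sato's sufficient condition, without the cross properties used in [8].

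COROLLARY 3.3 (SATO [8, Theorem 3.14]). *If $\mathcal L$ satisfies the hypotheses of Theorem 3.2 and has finite elasticity, then it is refutably inferable from complete data.*

PROOF. Suppose that a language $L$ has no ftt. Then $L\ne\emptyset$, so we can pick $w_0\in L$. Given $w_0,\dots,w_{n-1}\in L$, there is $K_n\in\mathcal L$ with $\{w_0,\dots,w_{n-1}\}\subseteq K_n\subsetneq L$, and we pick $w_n\in L\setminus K_n$. These sequences contradict finite elasticity. Hence (ii) holds. □

### 3.2. The Empty Language

It remains to describe the classes excluded by (E).

THEOREM 3.4. *Let $\mathcal L\in\mathcal{IFR}\cap\mathcal{ECN}$ have M-finite thickness, and suppose that* (E) *fails. Then* (i) *and* (iv) *are false, while* (ii) *and* (iii) *are equivalent. There is such a class for which* (ii) *and* (iii) *are true.*

PROOF. Here $\emptyset$ is a target outside $\mathcal L$. A pdftt of $\emptyset$ would be a pair $(\emptyset,F)$ with $F$ finite and meeting every member of $\mathcal L$, so (iv) is false. The proof of (i) ⟹ (iv) did not use (E), so (i) is false too. The equivalence of (ii) and (iii) was shown at the end of §2.2.

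For the example, let $L_i=\{a^i\}$ for $i\ge1$, and count $\emptyset$ as a target. This class is in $\mathcal{IFR}$. It is in $\mathcal{ECN}$, since some member is consistent with $(T,F)$ exactly when $T=\emptyset$, or $T=\{a^i\}$ with $i\geq 1$ and $a^i\notin F$. It has M-finite thickness, since a nonempty set lies in at most one member. No finite set meets all members, so (E) fails. Yet (ii) holds: a finite language is its own ftt, and any two distinct strings of an infinite language form an ftt of it. □

The class in this example also has finite elasticity. Thus Theorems 2.16, 3.13 and 3.14 of [8] need a qualification at $L=\emptyset$. With all languages as targets, the four statements are equivalent precisely when (E) holds or (ii) fails. Theorems 3.2 and 3.4 therefore prove every true instance of the characterization as printed.

### 3.3. Comparison of the Proofs

The argument in [8] uses five implications:

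| Implication | In [8] | Here |
|---|---|---|
| (ii) ⟹ (iii) | by analogy with a proof in [9] | no separate step |
| (iii) ⟹ (iv) | enlargement of the pair, using minimal languages | no separate step; Lemma 2.3 starts from the ftt |
| (iv) ⟹ (ii) | immediate | immediate, through (iii) |
| (i) ⟹ (iv) | quoted from [7] | proved in three sentences |
| (iv) ⟹ (i) | quoted from [7] | replaced by the proof of (ii) ⟹ (i) |

We know the report [9] only through [8], and do not claim that our derivation of its theorem differs from the original one. The saving does not depend on this: the two successive constructions of [8] are replaced by one, which is no longer than the second of them.

## References

[1] D. Angluin: *Inductive inference of formal languages from positive data*, Information and Control, **45** (1980), 117–135.

[2] E. M. Gold: *Language identification in the limit*, Information and Control, **10** (1967), 447–474.

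[3] S. Jain, E. Kinber, R. Wiehagen and T. Zeugmann: *On learning of functions refutably*, Theoretical Computer Science, **298** (2003), 111–143.

[4] S. Kapur: *Computational Learning of Languages*, PhD thesis, Cornell University, 1991.

[5] T. Motoki, T. Shinohara and K. Wright: *The correct definition of finite elasticity: corrigendum to identification of unions*, Proc. 4th Workshop on Computational Learning Theory, (1991), 375.

[6] Y. Mukouchi: *Characterization of finite identification*, Proc. 3rd Workshop on Analogical and Inductive Inference, (1992), 260–267.

[7] Y. Mukouchi and S. Arikawa: *Towards a mathematical theory of machine discovery from facts*, Theoretical Computer Science, **137** (1995), 53–84.

[8] M. Sato: *Inductive inference of formal languages*, Bulletin of Informatics and Cybernetics, **27** (1995), 85–106.

[9] M. Sato and T. Moriyama: *Inductive inference of length-bounded EFS's from positive data*, Report DMSIS-RR-94-2, University of Osaka Prefecture, 1994.

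[10] M. Sato and K. Umayahara: *Inductive inferability for formal languages from positive data*, IEICE Transactions on Information and Systems, **E75-D** (1992), 415–419.

[11] K. Wright: *Identification of unions of languages drawn from an identifiable class*, Proc. 2nd Workshop on Computational Learning Theory, (1989), 328–333.
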